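# The Observation Channel Determines the Worst-Case Convergence Rate in Mean-Field Control with a Common Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ cooperating agents who steer a common hidden state through the empirical distribution of their actions, each observing the state through a private copy of one channel. Bayraktar and Kara showed that the optimal cost is within $O(N^{-1/2})$ of the infinite population value when the channel is Lipschitz in total variation. We prove a converse, by finding the worst-case rate for each channel separately.

Fix a horizon $T\ge2$ and a nonconstant channel that reads a state component lying in a compact convex set. Let $\omega$ be its modulus of continuity in total variation. Over Lipschitz systems with compact state spaces and compact scalar action sets, the worst-case value gap, uniformly in the initial law, has the exact order
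$$\underbrace{\omega\circ\cdots\circ\omega}_{T-1}\,(N^{-1/2}).$$
The loss from using symmetric policies has the same order. Thus the Lipschitz condition is necessary and sufficient for the rate $N^{-1/2}$ to hold for all such systems. For additive $\chi^2_1$ noise the rate is $N^{-1/2^T}$.

If two output laws of the channel are neither equal nor mutually singular, we construct one system, with one initial law, in which all large finite teams beat the infinite population by this order. In particular, the mean-field limit can fail over an erasure channel.

## I. Introduction

A mean-field approximation discards the sampling fluctuations of a large population. When information is decentralized, these fluctuations can matter even though they barely move the state. A small displacement of the state may be easy to detect, and it then carries information to every agent.

Bayraktar and Kara [1] obtain the rate $N^{-1/2}$ for teams with a common hidden state. They require Wasserstein regularity of the dynamics, but total variation regularity of the channel. The second requirement excludes packet drops, quantizers and many additive noise laws. This paper determines what happens without it.

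The model is that of [1], with the input of the channel written explicitly. The state is $x=(s,\xi)\in\mathbb X=\mathbb S\times\Xi$, where $\mathbb S\subset\mathbb R^m$ is compact and convex, and $\Xi$ is a compact subset of a Euclidean space. The channel is a stochastic kernel $s\mapsto O_s$ from $\mathbb S$ to a Polish space $\mathbb Y$. It does not read $\xi$.

At time $t$, the agents receive conditionally independent observations $y_t^i\sim O_{s_t}$. Agent $i$ selects $u^i_t\in\mathbb U$ as a measurable function of $y^i_{[0,t]}$ and an independent private random seed. The state evolves by
$$x_0\sim P_0,\qquad x_{t+1}\sim\mathcal T(\cdot\mid x_t,\mu_t),\qquad \mu_t=\frac1N\sum_{i=1}^N\delta_{u^i_t},\tag{1}$$
and a team policy $\gamma$ has the cost
$$J^N(P_0,\gamma)=\sum_{t=0}^{T-1}\mathbb E\,c(x_t,\mu_t).\tag{2}$$
We write $J^{N,*}(P_0)$ for the infimum of (2). We write $J^{N,\mathrm{sym}}(P_0)$ for the infimum when all agents use the same policy. Throughout, $T\ge2$ is fixed and $s\mapsto O_s$ is not constant.

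### A. Related Literature

**Rates for mean-field approximations.** Asymptotic optimality of symmetric policies in partially observed teams is proved in [2]. For fully observed problems, [3] gives rates in discrete time. In continuous time, [4] relates the rate to the regularity of the costs, and [5] finds the optimal exponents for Wasserstein Lipschitz costs.

The closest lower bound we know is that of Yardim, Goldman and He [6] for mean-field games. They amplify a binomial fluctuation through expanding dynamics, and show that an equilibrium policy can need exponentially many players in the horizon. We also start from binomial anti-concentration. In their setting the order in $N$ remains $N^{-1/2}$ at each fixed horizon. Here the order itself changes, and the bounds concern optimal team values. We also use the known observation that symmetric policies cannot split a team into prescribed groups [7], [8].

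**Channel regularity and signaling.** For a single controller, total variation continuity of the channel [9] or of the transition kernel [10] is the key hypothesis for weak continuity of the filter. Under weak convergence of channels, optimal costs are in general only upper semicontinuous [11]. Our Proposition 1 uses the same kind of approximation by continuous policies.

Signaling through the state goes back to Witsenhausen [12]. Example 1 uses the device of encoding observations in the digits of an action, due to [13], [14].

### B. Contributions

- In Section II, we recall the limit problem and define the iterated modulus $\rho_{T-1}(N)$.
- In Section III, we adapt the coupling argument of [1] to bound the value gap of every Lipschitz system by $O(\rho_{T-1}(N))$.
- In Section IV, we prove the main results, which are matching lower bounds for the *given* channel. With an initial law depending on $N$, a finite team can be worse than the limit by this order, and symmetric policies can lose as much. If the channel has two output laws that are neither equal nor singular, a finite team can also be better by this order, under a fixed initial law.
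- In Section V, we deduce necessary and sufficient conditions on the channel for uniform convergence and for the rate $N^{-1/2}$.

## II. Limit Problem and Channel Modulus

A policy for the infinite population is a sequence of kernels $\gamma_t(du\mid y_{[0,t]})$. Its cost $J^\infty(P_0,\gamma)$ is given by (1) and (2), with
$$\mu_t=\int\gamma_t(\cdot\mid y_{[0,t]})\prod_{k=0}^tO_{s_k}(dy_k).\tag{3}$$
The optimal value is $J^{\infty,*}(P_0)$. In [1], policies may also be mixed and may depend on past actions. This gives the same value, since only the conditional law of $u_t$ given $y_{[0,t]}$ enters (3).

Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and define
$$\omega(r)=\sup_{|s-s'|\le r}\|O_s-O_{s'}\|,\qquad \rho_0(N)=N^{-1/2},\qquad \rho_{t}(N)=\omega(\rho_{t-1}(N)).$$
We often omit the argument $N$. We call the channel:

- *TV-Lipschitz* if $\sup_{r>0}\omega(r)/r<\infty$;
- *TV-continuous* if $\omega(0+)=0$;
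- *overlapping* if $0<\|O_s-O_{s'}\|<1$ for some $s,s'$.

**Lemma 1.** *For $r>0$ and $\lambda\ge0$, we have $\omega(r)>0$ and*
$$\omega(\lambda r)\le(1+\lambda)\,\omega(r).\tag{4}$$
*Moreover, $\rho_t\ge\frac12\omega(1)\rho_{t-1}$. If the channel is not TV-Lipschitz, then $\omega(r)/r\to\infty$ as $r\to0$.*

*Proof.* Cutting a segment of $\mathbb S$ into $\lceil\lambda\rceil$ equal pieces gives (4). Hence
$$\frac{\omega(r)}{r}\ge\frac{\omega(R)}{R+r}\qquad\text{for all }r,R>0.$$
The choice $R=\operatorname{diam}\mathbb S$ gives positivity. The choice $R=1$ gives the bound on $\rho_t$, since $\rho_{t-1}\le1$. Finally, $\liminf_{r\to0}\omega(r)/r\ge\sup_R\omega(R)/R$. ∎

In particular, every TV-continuous channel is overlapping. A channel that is not overlapping has $\omega(r)=1$ for all $r>0$.

## III. Convergence of Value Functions for General Channels

We keep the hypotheses of [1] on the actions, dynamics and cost, and impose none on the regularity of the channel.

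**Assumption III.1.** The set $\mathbb U\subset\mathbb R$ is compact, and there are finite $K_f,K_c$ such that
$$W_1\big(\mathcal T(\cdot\mid x,\mu),\mathcal T(\cdot\mid x',\mu')\big)\le K_f\big(|x-x'|+W_1(\mu,\mu')\big),$$
$$|c(x,\mu)-c(x',\mu')|\le K_c\big(|x-x'|+W_1(\mu,\mu')\big).$$

A *system* is a tuple $(\Xi,\mathbb U,\mathcal T,c)$ satisfying this assumption. Constants may depend on the channel, the system and $T$, but not on $N$, $P_0$ or the policy.

**Theorem 1.** *For every system there is $C<\infty$ such that, for all $N$ and $P_0$,*
$$J^{\infty,*}(P_0)-C\rho_{T-1}\le J^{N,*}(P_0)\le J^{N,\mathrm{sym}}(P_0)\le J^{\infty,*}(P_0)+C\rho_{T-1}.$$

*Proof.* Fix a team policy $\gamma$. Let $\bar\gamma_t(\cdot\mid y_{[0,t]})$ be the average over $i$ of the law of the action of agent $i$ when it is fed $y_{[0,t]}$. Every infinite population policy arises in this way from a symmetric team policy. It therefore suffices to show that
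$$|J^N(P_0,\gamma)-J^\infty(P_0,\bar\gamma)|\le C\rho_{T-1}.$$

Let $(\bar x_t,\bar\mu_t)$ be the limit process under $\bar\gamma$, with $\bar x_0=x_0$. Given the entire past, couple $x_{t+1}$ and $\bar x_{t+1}$ optimally for $W_1$. Optimal couplings can be chosen measurably [15, Cor. 5.22]. Independently for each $i$, draw $(y^i_t,\bar y^i_t)$ from the maximal coupling of $O_{s_t}$ and $O_{\bar s_t}$. Let $\bar u^i_t$ be the action that agent $i$ computes from $\bar y^i_{[0,t]}$ and its seed, and put $\hat\mu_t=\frac1N\sum_i\delta_{\bar u^i_t}$.

Given the entire past, the law of $\bar x_{t+1}$ depends only on $\bar x_{[0,t]}$. So, given $\bar x_{[0,t]}$, the $\bar u^i_t$ are independent and their average law is $\bar\mu_t$. On the line, $W_1$ is the $L^1$ distance between distribution functions. With $D=\operatorname{diam}\mathbb U$, a variance bound then gives
$$\mathbb E\,W_1(\hat\mu_t,\bar\mu_t)\le \frac{D}{2\sqrt N}.\tag{5}$$

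Put $p_t=\mathbb E|x_t-\bar x_t|$ and $q_t=\mathbb EW_1(\mu_t,\bar\mu_t)$. Then $p_0=0$ and $p_{t+1}\le K_f(p_t+q_t)$. We have $u^i_t=\bar u^i_t$ unless the two observation histories differ. By (5) and (4),
$$q_t\le\frac D2\rho_0+D\sum_{k=1}^t\mathbb E\,\omega(|x_k-\bar x_k|)\le\frac D2\rho_0+D\sum_{k=1}^t\Big(1+\frac{p_k}{\rho_{k-1}}\Big)\rho_k .$$
Induction and Lemma 1 give $q_t\le C_t\rho_t$ and $p_{t+1}\le C_t\rho_t$. The two costs differ by at most $K_c\sum_{t<T}(p_t+q_t)\le C\rho_{T-1}$. ∎

One half of the convergence survives under weak continuity alone.

**Proposition 1.** *If $s\mapsto O_s$ is weakly continuous, then $\limsup_NJ^{N,\mathrm{sym}}(P_0)\le J^{\infty,*}(P_0)$ for every system and every $P_0$.*

*Proof.* Take an infinite population policy. We make the maps $\gamma_t:\mathbb Y^{t+1}\to\mathcal P(\mathbb U)$ continuous, backwards in time, with an arbitrarily small change in cost.

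Suppose that $\gamma_k$ is continuous for $k>t$. By (3), these $\mu_k$ are continuous in the state path. The expected cost from stage $t$ onwards is therefore a continuous function of $(x_{[0,t]},\mu_t)$, on a compact set. The law of $(x_{[0,t]},y_{[0,t]})$ does not involve $\gamma_t$. Approximate $\gamma_t$ by a continuous map in expected $W_1$ distance under this law, by quantizing $\mathbb U$ and applying the Lusin and Tietze theorems to the weights. By convexity of $W_1$, the expected change in $\mu_t$ is small, and so is the change in cost.

Now let all agents use a continuous policy. Repeat the coupling above, but couple observations optimally for a bounded metric on $\mathbb Y$, and actions optimally for $W_1$. Suppose that $p_k\to0$ for $k\le t$. Then the distance between $y^i_{[0,t]}$ and $\bar y^i_{[0,t]}$ tends to zero in probability. The law of $\bar y^i_{[0,t]}$ does not depend on $i$ or $N$, so continuity of $\gamma_t$ gives $\mathbb E|u^i_t-\bar u^i_t|\to0$, uniformly in $i$. With (5), we get $q_t\to0$ and $p_{t+1}\to0$. By induction, the costs converge. ∎

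## IV. Lower Bounds on the Value Gap

The constructions have two parts. At stage $0$, the system tests the action distribution. If the test is passed, it encodes a hidden bit in a small displacement of the channel input. The remaining stages amplify this displacement, applying $\omega$ once per stage, and the team is paid for recovering the bit. A team that fails the test never learns anything about the bit, so we can bound all policies at once.

### A. Amplification through the Channel

Set $n=0$ if the channel is TV-Lipschitz, and $n=T-1$ otherwise. In both cases $\rho_{T-1}=O(\rho_n)$. Write
$$\langle\mu\rangle=\int u\,\mu(du),\qquad [w]_r=\max(0,\min(w,r)).$$
Let $B$ be a cube containing $\mathbb S$. Let $\Theta=[0,1]^{n+1}\times\Psi$ be the box of parameters
$$\theta=(r_0,\dots,r_n,\psi),\qquad\psi=(a_t,e_t,b_t)_{t=1}^n\in\Psi:=\big(B\times[-1,1]^m\times[0,1]\big)^n.$$

The unobserved component $\xi$ consists of a clock, a register for $\theta$, a label $\eta$ in a compact set, and a bit $z\in\{0,1\}$. In all our initial laws, $z$ is fair and independent of $(s_0,\eta)$.

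A *gate* is a Lipschitz map $(\eta,\mu_0)\mapsto(\theta,g)$ with $\theta\in\Theta$ and $0\le g\le r_0$. At stage $0$, the system evaluates the gate and stores $\theta$. The channel input then follows
$$h_0=zg,\qquad s_t=\operatorname{proj}_{\mathbb S}(a_t+h_{t-1}e_t),\qquad h_t=[\langle\mu_t\rangle-b_t]_{r_t}\quad(1\le t\le n).\tag{6}$$
At stage $n$, the team pays $-R$, where
$$R=2(2z-1)h_n .$$
After stage $n$ the state is frozen and the cost is zero.

For each value of the clock and of $z$, these maps are bounded and Lipschitz in the current state and action distribution. They therefore define a time-homogeneous deterministic system satisfying Assumption III.1. We will always have $\{0,1\}\subset\mathbb U$.

**Lemma 2 (Amplification).**

*(i) Under every policy, for a finite or infinite population, $\mathbb ER\le\mathbb E[r_n\mathbf 1\{g>0\}]$.*

*(ii) For each $r\in(0,1]$ there are sets $A_1,\dots,A_n\subset\mathbb Y$ and a parameter $\theta(r)$ satisfying*
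$$r_0=r,\qquad r_t=\omega(r_{t-1})/6,\tag{7}$$
*with the following property. If $\theta=\theta(r)$ almost surely and all agents play $u_t=\mathbf 1\{y_t\in A_t\}$ for $1\le t\le n$, then*
$$\mathbb ER\ge r_n\Big(\mathbb P(g=r)-\sum_{t=1}^n\frac1{Nr_t^2}\Big).\tag{8}$$
*For the infinite population, the sum is omitted.*

*(iii) If $r=\epsilon N^{-1/2}$ with $\epsilon\in(0,1]$ fixed, then $\rho_{T-1}=O(r_n)$ and the sum in (8) tends to zero.*

*Proof.* (i) Let $\mathcal F$ be generated by $s_0$, $\eta$, the seeds and the observations at stage $0$. Then $(\theta,g)$ is $\mathcal F$-measurable, and $z$ is independent of $\mathcal F$. Since $R\le2zr_n$, we have $\mathbb E[R\mid\mathcal F]\le r_n$. On $\{g=0\}$, the bit $z$ affects neither (6) nor any observation. On this event $h_n$ is conditionally independent of $z$, so $\mathbb E[R\mid\mathcal F]=0$.

(ii) By the definition of $\omega$, there are $a_t,a_t'\in\mathbb S$ and a measurable set $A_t$ with
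$$|a_t'-a_t|\le r_{t-1},\qquad O_{a_t'}(A_t)-O_{a_t}(A_t)\ge\omega(r_{t-1})/2=3r_t .$$
Put $e_t=(a_t'-a_t)/r_{t-1}$ and $b_t=O_{a_t}(A_t)+r_t$.

Let $E$ be the event that $|\langle\mu_t\rangle-O_{s_t}(A_t)|\le r_t$ for $1\le t\le n$. It is certain for the infinite population. For $N$ agents, Chebyshev's inequality gives $\mathbb P(E^c)\le\sum_t1/(4Nr_t^2)$. On $E$, we have
$$h_{t-1}=0\ \Rightarrow\ s_t=a_t\ \Rightarrow\ h_t=0,\qquad h_{t-1}=r_{t-1}\ \Rightarrow\ s_t=a_t'\ \Rightarrow\ h_t=r_t .$$
Also, $R\ge0$ when $z=1$, and $R\ge-2r_n$ always. Hence
$$R\ge2r_nz\mathbf 1\{g=r\}-4r_n\mathbf 1_{E^c}.$$
Taking expectations gives (8).

(iii) If $\rho_{t-1}\le\lambda r_{t-1}$, then $\rho_t\le6(1+\lambda)r_t$ by (4). Thus $\rho_t=O(r_t)$ for all $t\le n$, which gives the first claim. The sum is empty if $n=0$. If $n\ge1$, the channel is not TV-Lipschitz, so Lemma 1 gives $\sqrt N\rho_t\to\infty$ for every $t\ge1$. ∎

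### B. Advantage of Finite Populations

**Theorem 2.** *Suppose that the channel is overlapping. There are a system, an initial law $P_0$ and a constant $c_*>0$, none depending on $N$, such that*
$$J^{\infty,*}(P_0)=0,\qquad J^{N,*}(P_0)\le-c_*\,\rho_{T-1}(N)\quad\text{for all sufficiently large }N .$$

We use two equally likely initial states, with one test for each. The infinite population can pass at most one of them. A finite team passes with probability above $1/2$, because its fluctuations have different variances in the two states. To make one system serve every $N$, we let the team announce the parameter $\theta$, and we charge it half of the prize $r_n$ that it asks for.

*Proof.* **Step 1: The test.** Choose $s^0,s^1$ such that the laws $Q_\eta=O_{s^\eta}$ satisfy $\Delta:=\|Q_0-Q_1\|\in(0,1)$. Under $P_0$, let $\eta$ be uniform on $\{0,1\}$ and let $s_0=s^\eta$.

Lemma 3 below provides scores $\ell_0,\ell_1:\{0,1,2\}\to\mathbb R$ and a rule $j^*:\mathbb Y\to\{0,1,2\}$ with two properties. First, every randomized rule $j$ based on one observation satisfies
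$$\mathbb E_{Q_0}\ell_0(j)+\mathbb E_{Q_1}\ell_1(j)\le0.\tag{9}$$
Second, $\ell_\eta(j^*)$ has mean zero under $Q_\eta$, and its standard deviations $\sigma_0,\sigma_1$ are different.

Relabel so that $\sigma_0<\sigma_1$, and fix $\epsilon\in(0,1)$ with $(1+\epsilon)\sigma_0<(1-\epsilon)\sigma_1$. With $\Phi$ the standard normal distribution function,
$$2\delta:=\Phi\Big(\frac{1-\epsilon}{\sigma_0}\Big)-\Phi\Big(\frac{1+\epsilon}{\sigma_1}\Big)>0.\tag{10}$$
The first term is read as $1$ if $\sigma_0=0$.

**Step 2: The system.** For $r\in[0,1]$, define $r_0,\dots,r_n$ by (7), and set
$$\tau(r)=\frac1{n+1}\sum_{t=0}^nr_t\in[0,1].$$
Every $r_t$ is nondecreasing in $r$, so its increments are at most $n+1$ times those of $\tau(r)$. By Lipschitz extension, there are $(n+1)$-Lipschitz maps $\varphi_t:[0,1]\to[0,1]$ with $\varphi_t(\tau(r))=r_t$. In particular, $\varphi_t(0)=0$. This step does not need $\omega$ to be continuous.

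Identify $\Psi$ affinely with $[0,1]^d$. An action is a triple
$$(j,l,\tau)\in\{0,1,2\}\times\{0,\dots,d\}\times[0,1],$$
consisting of a vote, an index and an announced value. We embed it in $\mathbb R$ as $2j+6l+\tau$. Thus $\mathbb U$ is a finite union of disjoint compact intervals.

Put $\kappa=(1-\Delta)/3$ and $K=(n+1)/(\kappa\epsilon)$. Define
$$\bar\tau(\mu)=\frac{\int_{\{l=0\}}\tau\,d\mu}{\max\{\mu(l=0),1/2\}},\qquad M(\mu)=\int_{\{l=0\}}|\tau-\bar\tau(\mu)|\,d\mu+\big(\mu(l\ne0)-\kappa\big)_+ .$$
The quantity $M$ vanishes when a fraction at least $1-\kappa$ of the population uses index $0$ and these agents all announce the same value. The gate is
$$r_t(\mu)=\varphi_t(\bar\tau(\mu)),\qquad\psi_k(\mu)=\Big[\frac{2d}\kappa\int_{\{l=k\}}\tau\,d\mu\Big]_1\quad(1\le k\le d),$$
$$g(\eta,\mu)=\Big[\int\ell_\eta(j)\,d\mu+(-1)^\eta\,\frac{r_0(\mu)}\epsilon-KM(\mu)\Big]_{r_0(\mu)}.\tag{11}$$
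In addition to $-R$, the team pays at stage $0$ the fee
$$\tfrac12r_n(\mu_0)+KM(\mu_0).$$
All these maps are bounded and Lipschitz for $W_1$, so Assumption III.1 holds.

**Step 3: The infinite population.** Fix any policy, and let $\mu^\eta=\int\gamma_0(\cdot\mid y)\,Q_\eta(dy)$. We use the superscript $\eta$ for quantities evaluated at $\mu^\eta$. We claim that
$$\kappa\,|\bar\tau^0-\bar\tau^1|\le M^0+M^1.\tag{12}$$
If $\mu^0(l\ne0)\ge2\kappa$, then $M^0\ge\kappa$ and (12) holds. Suppose instead that $\mu^0(l\ne0)<2\kappa$. Since $\|\mu^0-\mu^1\|\le\Delta$, the common part $\mu^0\wedge\mu^1$ has mass at least $3\kappa$. It therefore gives mass at least $\kappa$ to $\{l=0\}$. Integrating
$$|\bar\tau^0-\bar\tau^1|\le|\tau-\bar\tau^0|+|\tau-\bar\tau^1|$$
against $\mu^0\wedge\mu^1$ over this set proves (12). It follows that
$$|r^0_t-r^1_t|\le\epsilon K(M^0+M^1),\qquad0\le t\le n.\tag{13}$$

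By (9) and (13), the expressions inside the bracket in (11) for $\eta=0$ and $\eta=1$ have a nonpositive sum. Hence $g>0$ for at most one value of $\eta$. Lemma 2(i) gives $\mathbb ER\le\frac12\max(r^0_n,r^1_n)$. The total cost is therefore at least
$$\frac{r_n^0+r_n^1}4+\frac K2(M^0+M^1)-\frac{\max(r_n^0,r_n^1)}2=\frac K2(M^0+M^1)-\frac{|r^0_n-r^1_n|}4,$$
which is nonnegative by (13). The constant action $(0,0,0)$ has cost zero. Thus $J^{\infty,*}(P_0)=0$.

**Step 4: The finite population.** Let $r=\epsilon N^{-1/2}$, and write $\theta(r)=(r_0,\dots,r_n,\psi)$. At stage $0$, every agent votes $j^*(y^i_0)$. The announcements are deterministic:

- For each $k=1,\dots,d$, a group of $N_1=\lceil\kappa N/(2d)\rceil$ agents uses index $k$ and the value $\psi_k\kappa N/(2dN_1)\in[0,1]$.
- All other agents use index $0$ and the value $\tau(r)$.

For large $N$, the groups contain at most $\kappa N$ agents in total. Then $M(\mu_0)=0$, and the gate returns exactly $\theta(r)$. By (11), we have $g=r$ if and only if
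$$\frac1{\sqrt N}\sum_{i=1}^N\ell_\eta(j^*(y_0^i))\ge\epsilon-(-1)^\eta .$$
The central limit theorem and (10) give $\mathbb P(g=r)\to\frac12+\delta$.

At later stages, the agents use the rules of Lemma 2(ii). Their total cost is at most
$$\tfrac12r_n-r_n\big(\tfrac12+\delta-o(1)\big)=-(\delta-o(1))\,r_n .$$
Lemma 2(iii) completes the proof. ∎

**Lemma 3 (A Test with Unequal Variances).** *Let $\Delta=\|Q_0-Q_1\|\in(0,1)$. There are $\ell_0,\ell_1:\{0,1,2\}\to\mathbb R$ and a measurable $j^*:\mathbb Y\to\{0,1,2\}$ such that (9) holds for every randomized rule, and*
$$\mathbb E_{Q_0}\ell_0(j^*)=\mathbb E_{Q_1}\ell_1(j^*)=0,\qquad\operatorname{Var}_{Q_0}\ell_0(j^*)\ne\operatorname{Var}_{Q_1}\ell_1(j^*).$$

*Proof.* We combine two Neyman–Pearson tests. Let $f_0,f_1$ be the densities of $Q_0,Q_1$ with respect to $Q_0+Q_1$. For $\lambda>0$, put
$$A_\lambda=\{f_1>\lambda f_0\},\qquad\alpha_\lambda=Q_0(A_\lambda),\qquad\beta_\lambda=Q_1(A_\lambda).$$
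For $\lambda\le\lambda'$ and $w,w'\ge0$, let $j^*=\mathbf 1_{A_\lambda}+\mathbf 1_{A_{\lambda'}}$ and
$$\ell_1(j)=w\mathbf 1\{j\ge1\}+w'\mathbf 1\{j=2\},\qquad\ell_0(j)=-w\lambda\mathbf 1\{j\ge1\}-w'\lambda'\mathbf 1\{j=2\}.$$
Since $A_{\lambda'}\subset A_\lambda$, the rule $j^*$ maximizes $f_0\ell_0(j)+f_1\ell_1(j)$ pointwise. Subtracting the constant $\mathbb E_{Q_\eta}\ell_\eta(j^*)$ from $\ell_\eta$ therefore gives (9) and the zero means.

The difference of the two variances is
$$w^2V(\lambda,\lambda)+2ww'V(\lambda,\lambda')+w'^2V(\lambda',\lambda'),$$
where
$$V(\lambda,\lambda')=\beta_{\lambda'}(1-\beta_\lambda)-\lambda\lambda'\alpha_{\lambda'}(1-\alpha_\lambda).$$
It suffices to find $\lambda\le\lambda'$ with $V(\lambda,\lambda')\ne0$. Suppose that there are none, and consider
$$H(\lambda)=\int(f_1-\lambda f_0)_+=\beta_\lambda-\lambda\alpha_\lambda,\qquad G(\lambda)=\int(\lambda f_0-f_1)_+=\lambda(1-\alpha_\lambda)-(1-\beta_\lambda).$$
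These functions are Lipschitz, with $H'=-\alpha_\lambda$ and $G'=1-\alpha_\lambda$ almost everywhere. They satisfy $H(1)=G(1)=\Delta$ and $G-H=\lambda-1$.

Both are positive on an open interval $I$ containing $1$. On $I$ we therefore have $\beta_\lambda>0$ and $\alpha_\lambda<1$, and $V=0$ becomes
$$\frac{1-\beta_\lambda}{\lambda(1-\alpha_\lambda)}=\frac{\lambda'\alpha_{\lambda'}}{\beta_{\lambda'}}\qquad\text{for all }\lambda\le\lambda'\text{ in }I .$$
Hence both sides equal a constant $\chi$ on $I$. Positivity of $H$ gives $\chi<1$. Also $\chi>0$, since otherwise $\alpha_1=0$ and $\beta_1=1$, which means $\Delta=1$.

Thus $H=(1-\chi)\beta_\lambda$ and $G=(1-\chi)\lambda(1-\alpha_\lambda)$. With $p=\chi/(1-\chi)>0$, this reads
$$\lambda H'=-pH,\qquad\lambda G'=(1+p)G\qquad\text{almost everywhere on }I.$$
Therefore $G-H=\Delta(\lambda^{1+p}-\lambda^{-p})$ on $I$. Its second derivative is $\Delta p(1+p)(\lambda^{p-1}-\lambda^{-p-2})$, which is nonzero for $\lambda\ne1$. This contradicts $G-H=\lambda-1$. ∎

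**Remark IV.1.** The overlap hypothesis cannot be deleted from Theorem 2. If the channel is deterministic, all agents have the same observations. Freeze their seeds at values for which the cost is at most its mean. Then $\mu_t$ is a function of $y_{[0,t]}$, and this function is an infinite population policy with the same cost. Hence $J^{\infty,*}\le J^{N,*}$.

### C. Loss of Finite Populations and of Symmetric Policies

The next result needs no overlap.

**Theorem 3.** *For every nonconstant channel, there are a system with $\mathbb U=\{0,1\}$ and a constant $c_*>0$ such that, for all sufficiently large $N$,*

*(a) $\ \sup_{P_0}\big(J^{N,*}(P_0)-J^{\infty,*}(P_0)\big)\ge c_*\,\rho_{T-1}(N)$;*

*(b) $\ \sup_{P_0}\big(J^{N,\mathrm{sym}}(P_0)-J^{N,*}(P_0)\big)\ge c_*\,\rho_{T-1}(N)$.*

*Proof.* Let the label be $\eta=(\theta,b)\in\Theta\times[0,1]$. The gate returns this $\theta$ and
$$g=\big[\,2r_0-|\langle\mu_0\rangle-b|\,\big]_{r_0}.$$
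The only cost is $-R$. Our initial laws have $\theta=\theta(r)$. Thus $g=r$ if $\langle\mu_0\rangle=b$, and $g>0$ only if $|\langle\mu_0\rangle-b|<2r$.

Given the initial state, $\Sigma=\sum_iu_0^i$ is a sum of independent Bernoulli variables. Let $\sigma^2$ be its variance. For $r=\epsilon N^{-1/2}$ we have, conditionally on the initial state,
$$\mathbb P(g>0)\ge\tfrac12\quad\Longrightarrow\quad\sigma\le8\epsilon\sqrt N+O(1)\ \text{ and }\ \mathbb E\Sigma=Nb+O(\sqrt N).\tag{14}$$
Indeed, the absolute third central moments sum to at most $\sigma^2$. If $\sigma>0$, the Berry–Esseen theorem therefore bounds the probability of any interval of length $4\epsilon\sqrt N$ by $(4\epsilon\sqrt N+O(1))/\sigma$. This gives the first conclusion. Chebyshev's inequality gives $|\mathbb E\Sigma-Nb|\le2\epsilon\sqrt N+2\sigma$, and hence the second.

**Part (a), overlapping channels.** Take $s^0,s^1,Q_0,Q_1,\Delta$ as before, and a set $A$ with $Q_1(A)-Q_0(A)=\Delta$. Let $(s_0,b)$ be $(s^0,Q_0(A))$ or $(s^1,Q_1(A))$ with equal probabilities. Set $r=\epsilon N^{-1/2}$ with $\epsilon^2=\Delta(1-\Delta)/256$.

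The infinite population obtains $g=r$ by playing $\mathbf 1\{y_0\in A\}$. So $J^{\infty,*}\le-r_n$ by Lemma 2(ii).

Now take any team policy. Let $\alpha_i$ and $\beta_i$ be the probabilities that $u_0^i=1$ under $Q_0$ and $Q_1$. Since $|\beta_i-\alpha_i|\le\Delta$,
$$\alpha_i(1-\alpha_i)+\beta_i(1-\beta_i)\ge|\beta_i-\alpha_i|\,(1-|\beta_i-\alpha_i|)\ge(1-\Delta)(\beta_i-\alpha_i).$$
Suppose that the hypothesis of (14) holds in both initial states. Summing over $i$ then gives
$$128\epsilon^2N+O(\sqrt N)\ge\Delta(1-\Delta)N,$$
which is false for large $N$. Hence $\mathbb P(g>0)\le3/4$, and $J^{N,*}\ge-\frac34r_n$ by Lemma 2(i). Lemma 2(iii) gives the claim.

**Part (a), other channels.** Here $\omega=1$ on $(0,\infty)$, so $n=T-1\ge1$, $r_n=1/6$ and $\rho_{T-1}=1$. Take $b=1/(2N)$ and $r=1/(4N)$. Every multiple of $1/N$ is at distance at least $2r$ from $b$. Thus $g=0$ under every team policy, and $J^{N,*}\ge0$. The infinite population plays $1$ with probability $b$ at stage $0$, so $J^{\infty,*}\le-1/6$.

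**Part (b).** Let $s_0$ be deterministic, $b=\lfloor N/2\rfloor/N$ and $r=N^{-1/2}/32$. If exactly $\lfloor N/2\rfloor$ agents play $1$, then $g=r$. Hence $J^{N,*}\le-(1-o(1))r_n$.

Under a symmetric policy, $\Sigma$ is binomial. If $\mathbb P(g>0)\ge1/2$, then by (14) its success probability is $\frac12+O(N^{-1/2})$ and $\sigma\le\sqrt N/4+O(1)$. These statements are incompatible for large $N$. Thus $J^{N,\mathrm{sym}}\ge-r_n/2$, and Lemma 2(iii) finishes the proof. ∎

**Remark IV.2.** In general, the initial law in (a) must depend on $N$. For a channel that is weakly continuous but not TV-continuous, $\rho_{T-1}$ stays bounded away from zero, while Proposition 1 applies to each fixed $P_0$.

## V. Necessity of Total Variation Regularity

**Corollary V.1 (Characterization of the Channel).** *Fix $T\ge2$ and a nonconstant channel on a compact convex set.*

*(i) Every system satisfies $\sup_{P_0}|J^{N,*}-J^{\infty,*}|=O(N^{-1/2})$ if and only if the channel is TV-Lipschitz. For no such channel does every system satisfy the bound $o(N^{-1/2})$.*

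*(ii) Every system satisfies $\sup_{P_0}|J^{N,*}-J^{\infty,*}|\to0$ if and only if the channel is TV-continuous.*

*(iii) Statements (i) and (ii) also hold with $J^{N,\mathrm{sym}}-J^{N,*}$ in place of the value gap.*

*(iv) For overlapping channels, (i) and (ii) also hold with the supremum replaced by "for each fixed $P_0$".*

*Proof.* By Theorems 1 and 3, the worst-case order in (i)–(iii) is $\rho_{T-1}$. By Theorems 1 and 2, the same holds in (iv).

If the channel is TV-Lipschitz, Lemma 1 gives $\rho_{T-1}\asymp N^{-1/2}$. Otherwise it gives $\sqrt N\rho_{T-1}\to\infty$. If $\omega(0+)=0$, then $\rho_{T-1}\to0$. Otherwise $\rho_{T-1}\ge\omega(0+)>0$. ∎

For $\mathbb S=[0,1]$, we obtain the following worst-case orders.

| Channel | Order of $\omega(r)$ | Order of the gap |
|---|---|---|
| $y=s+v$, where $v$ has a density of bounded variation | $r$ | $N^{-1/2}$ |
| $y=s+v$, where $v$ is Gamma with shape $\alpha\in(0,1)$ | $r^\alpha$ | $N^{-\alpha^{T-1}/2}$ |
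| $y=s+v$, where $v$ has no density | $1$ | $1$ |
| $y=s$, erased with probability $p\in(0,1)$ | $1$ | $1$ |

The first row follows from the usual translation estimate and Lemma 1. In the second, the density is decreasing on $(0,\infty)$, so $\omega(r)=\mathbb P(v\le r)$ for $r\le1$. For $\chi_1^2$ noise, accuracy $\varepsilon$ can thus require a population of order $\varepsilon^{-2^T}$ as $\varepsilon\to0$. For the third row, $\omega(0+)=0$ would make the law of $v$ a total variation limit of its mollifications, and hence absolutely continuous.

The erasure channel has $\omega=1-p$ on $(0,\infty)$. It is weakly continuous and overlapping. By Proposition 1, large teams can always do asymptotically as well as the infinite population. By Theorem 2, they can sometimes do better by a constant.

For a suitable channel, convergence fails even with linear dynamics and a tracking cost.

**Example 1.** Let $p=(p_1,p_2)$ be uniform on the disc of radius $1/6$ about $p^\circ=(\frac13,\frac13)$. The state is $(p,w_t)$, where $p$ stays fixed, $w_0=0$ and $w_{t+1}=\langle\mu_t\rangle$. The action set is $[0,1]$.

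Agent $i$ observes $w_t$ and a letter $\zeta^i_t\in\{0,1,2\}$ drawn with probabilities $(1-p_1-p_2,p_1,p_2)$. Each of these exceeds $1/11$. This channel is Lipschitz for $W_1$. Let $T=2$, and charge only the last stage, with cost
$$\int\big|\,u-|p-p^\circ|\,\big|\,\mu_1(du).$$

If agent $i$ plays $u^i_0=3^{-i}\zeta^i_0$, the ternary digits of $Nw_1$ reveal all $N$ letters. Every agent can then estimate $p$, so $J^{N,*}=O(N^{-1/2})$.

In the limit problem, $w_1$ is an affine function of $p$ under every policy. It therefore reveals at most which chord of some parallel family contains $p$. Every pair of private letters has probability at least $1/121$ given $p$. The cost is thus at least
$$\frac1{121}\,\mathbb E\,\min_u\,\mathbb E\Big[\big|u-|p-p^\circ|\big|\ \Big|\ \text{chord}\Big].$$
This is positive, and by rotation invariance it does not depend on the policy. Hence $\lim_NJ^{N,*}=0<J^{\infty,*}$.

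**Remark V.1.** Corollary V.1 concerns the whole class of dynamics in Assumption III.1. Stronger regularity of the dynamics can replace regularity of the channel. Suppose that $\mathcal T(\cdot\mid x,\mu)$ is Lipschitz in $\mu$ from $W_1$ to total variation, uniformly in $x$, and couple the states maximally in the proof of Theorem 1. While the paths agree, $\mu_t=\hat\mu_t$. By (5), they separate with probability $O(N^{-1/2})$, so the gap is $O(N^{-1/2})$ for every channel.

## VI. Conclusion

For a fixed horizon $T\ge2$ and a nonconstant channel on a compact convex set, the worst-case mean-field error over Lipschitz systems and initial laws has the order of the $(T-1)$-fold iterated channel modulus at $N^{-1/2}$. Neither the rate in [1] nor its hypothesis on the channel can therefore be improved under the remaining assumptions. For overlapping channels, the error is attained under a single initial law, with the finite team ahead.

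The general constructions use deterministic dynamics and unobserved state coordinates, and we have not optimized the dependence of the constants on $T$. Convergence for each fixed initial law is not settled here for noisy channels whose distinct output laws are mutually singular, such as additive noise that is uniform on a circle in the plane.

## References

[1] E. Bayraktar and A. D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639, 2026.

[2] S. Sanjari, N. Saldi, and S. Yüksel. Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers. *Mathematics of Operations Research*, 48(3), 2023.

[3] M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electronic Journal of Probability*, 28, 2023.

[4] S. Daudin, F. Delarue, and J. Jackson. On the optimal rate for the convergence problem in mean field control. *Journal of Functional Analysis*, 287, 2024.

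[5] S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

[6] B. Yardim, A. Goldman, and N. He. When is mean-field reinforcement learning tractable and relevant? In *Proc. AAMAS*, 2024. arXiv:2402.05757.

[7] J. Arabneydi and A. Mahajan. Team optimal control of coupled subsystems with mean-field sharing. In *Proc. IEEE CDC*, 2014. arXiv:2012.01418.

[8] S. Sanjari, N. Saldi, and S. Yüksel. Optimality of symmetric independent policies under decentralized mean-field information sharing for stochastic teams and equivalence with McKean–Vlasov control of a representative agent. arXiv:2404.04957, 2024.

[9] E. A. Feinberg, P. O. Kasyanov, and M. Z. Zgurovsky. Partially observable total-cost Markov decision processes with weakly continuous transition probabilities. *Mathematics of Operations Research*, 41(2), 2016.

[10] A. D. Kara, N. Saldi, and S. Yüksel. Weak Feller property of non-linear filters. *Systems & Control Letters*, 134, 2019.

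[11] S. Yüksel and T. Linder. Optimization and convergence of observation channels in stochastic control. *SIAM Journal on Control and Optimization*, 50(2), 2012.

[12] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6(1), 1968.

[13] J.-M. Bismut. An example of interaction between information and control: The transparency of a game. *IEEE Transactions on Automatic Control*, 18(5), 1973.

[14] N. R. Sandell and M. Athans. Solution of some nonclassical LQG stochastic decision problems. *IEEE Transactions on Automatic Control*, 19(2), 1974.

[15] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
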